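# Online Label Ranking for All Label Subsets and All Inversion Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Known margin bounds for online label ranking add up the complexities of all $k$ labels, and each is proved for a particular loss. We show that one sequence of rankings can be nearly optimal on every subset of the labels and for every monotone norm of its pairwise errors.

Our main result is a deterministic algorithm that misorders each of the $2^k$ subsets $U$ at most $O(\log|U|)\sum_{r\in U}(c_r+\log k)$ times. Here $c_r$ is the complexity plus the hinge loss of label $r$, under any competitor chosen for $U$. Labels outside $U$ may behave arbitrarily. It follows that the algorithm is within $O(\log^3k)$ of the minimax value of every such norm, although it knows neither the norm nor the complexities.

This algorithm is inefficient, and under the planted clique hypothesis every polynomial-time algorithm loses a factor $k^{1/2-\epsilon}$. However, if bounds on the label complexities are known up to a common scale, a closed-form dual ascent update is within $O(\log k)$ of optimal for all these norms simultaneously. Each of the three updates of Shalev-Shwartz and Singer can lose a factor $\Omega(k)$.

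## 1 Introduction and Problem Setting

A label ranker sorts a fixed collection of labels so that those relevant to the current instance come first. Consider a user who files email under a thousand tags. Ten of the tags matter to her and are easy to predict, while many of the others are applied erratically. She would like the ten to be ordered about as well as if the other tags did not exist. The ranker is not told which ten they are. Nor is it told whether she counts bad lists, misordered pairs, or confusions weighted by their cost. We ask whether one ranker can serve all of these purposes.

Perceptron-like label rankers were developed in [9, 8, 2]. Shalev-Shwartz and Singer [18] treated additive and multiplicative rankers in one dual ascent framework, and bounded their mistakes through a sum of per-label complexities. Other online bounds address graded ranking losses [10], precision at the top [14], and the norm of the confusion matrix [16]. The optimal number of mistakes on the whole label set is characterized in [17]. Reductions to pairwise classification [6, 1] control the total number of misordered pairs. To our knowledge, none of this work gives the ten tags a mistake bound that is free of the complexities and losses of the other tags. Omnipredictors [13] and unbiased forecasters [15] do serve many objectives, but they may recommend a different action for each one. We must commit to one ranking.

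Several of our tools are borrowed. Dual ascent and the per-trial thresholds come from [18]. The prices in Sec. 3 follow online $\ell_p$ load balancing [4]. Our main algorithm uses defensive forecasting [19, 7], together with the standard device of sorting labels by their marginal probabilities [11]. The central new ingredient is Lemma 2, which bounds the error of that order on a set of labels by the unavoidable errors on its random subsets. Also new is the argument of Sec. 4, which turns guarantees for subsets into optimality for every loss.

We now fix the setting. There are $k\ge2$ labels, and $[k]=\{1,\dots,k\}$. On trial $t=1,\dots,m$ the algorithm sees $\mathbf x^t\in\mathcal X\subset\mathbb R^n$, outputs a total order of $[k]$, and then sees the relevant set $Y^t\subseteq[k]$. A pair $\{r,s\}$ is *inverted* if exactly one of its labels is relevant and that label is ranked below the other. Let $I_{t,\{r,s\}}\in\{0,1\}$ indicate this event. For $U\subseteq[k]$, let $M_U$ be the number of trials with an inverted pair inside $U$. The usual number of mistakes is $M_{[k]}$.

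Complexity is measured by a convex function $F:\Omega\to\mathbb R$ whose minimum is zero. We assume that its conjugate $G(\boldsymbol\theta)=\sup_{\boldsymbol\omega\in\Omega}\langle\boldsymbol\omega,\boldsymbol\theta\rangle-F(\boldsymbol\omega)$ has a gradient $g$, and that
$$G(\boldsymbol\theta+\tau\mathbf x)\le G(\boldsymbol\theta)+\tau\langle g(\boldsymbol\theta),\mathbf x\rangle+\tau^2/2\qquad(\boldsymbol\theta\in\mathbb R^n,\ \mathbf x\in\mathcal X,\ \tau\in\mathbb R).\tag{1}$$
This holds for the *squared norm* $\frac12\|\boldsymbol\omega\|^2$ when $\mathcal X$ is the unit ball. It also holds for the *entropy* $\sum_j\omega_j\ln(n\omega_j)$ on the simplex when $\mathcal X=\{0,1\}^n$.

A *competitor* consists of vectors $\boldsymbol\omega_1,\dots,\boldsymbol\omega_k\in\Omega$ and real thresholds $b_1,\dots,b_m$, all chosen in hindsight. Put $y^t_r=1$ if $r\in Y^t$ and $y^t_r=-1$ otherwise. For a margin $\gamma>0$, the *cost* of label $r$ is
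$$c_r=\frac{F(\boldsymbol\omega_r)}{\gamma^2}+\frac1{2\gamma}\sum_{t=1}^m\xi^t_r,\qquad \xi_r^t=\Big[\frac\gamma2-y^t_r\big(\langle\boldsymbol\omega_r,\mathbf x^t\rangle-b_t\big)\Big]_+ .\tag{2}$$
If the vectors rank $U$ correctly with margin $\gamma$ on trial $t$, a suitable $b_t$ makes $\xi^t_r$ vanish on $U$. If $|Y^t|=1$, a suitable $b_t$ makes $\sum_{r\in U}\xi_r^t$ equal to the hinge loss of [18] restricted to $U$. In general the sum can be larger, since it counts every offending label and not only the worst pair.

Our goal is an algorithm for which
$$M_U\le A\sum_{r\in U}(c_r+\ln k)\qquad\text{for every }U\text{ and every competitor},\tag{3}$$
with $A$ small. Since all competitors are allowed, each $U$ may use its own. We achieve $A=O(\log|U|)$ in Theorem 2 and derive near-optimality for every inversion loss in Theorem 3. Theorems 4 and 5 show that in polynomial time the right factor is $|U|$, up to logarithms, for sets of size $k^a$ with $a<1/2$, assuming the planted clique hypothesis.

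## 2 Dual Ascent with Prices

We give each label a *price* $\alpha_r>0$, which may rise between trials but never falls. Write $\alpha(S)=\sum_{r\in S}\alpha_r$. The primal problem is to minimize $\gamma^2\sum_r\alpha_rc_r$ over competitors. Its dual has a variable $\tau_r^t$ for each trial and label, subject to
$$\sum_r\tau^t_r=0,\qquad 0\le y^t_r\tau^t_r\le\gamma\alpha_r/2 .\tag{4}$$
With $\boldsymbol\theta_r=\sum_t\tau^t_r\mathbf x^t$, the dual objective is
$$\mathcal D=\frac\gamma2\sum_{t,r}|\tau_r^t|-\sum_r\alpha_r\,G(\boldsymbol\theta_r/\alpha_r).$$
Using $\alpha_rG(\boldsymbol\theta_r/\alpha_r)\ge\langle\boldsymbol\omega_r,\boldsymbol\theta_r\rangle-\alpha_rF(\boldsymbol\omega_r)$ and Eq. (4), we obtain weak duality:
$$\mathcal D\le\sum_r\alpha_rF(\boldsymbol\omega_r)+\sum_{t,r}|\tau^t_r|\Big(\frac\gamma2-y^t_r\big(\langle\boldsymbol\omega_r,\mathbf x^t\rangle-b_t\big)\Big)\le\gamma^2\sum_r\alpha_rc_r.\tag{5}$$

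We start with $\boldsymbol\tau=\mathbf 0$, where $\mathcal D=0$. Raising a price preserves Eq. (4). It also cannot decrease $\mathcal D$, because $\alpha G(\boldsymbol\theta/\alpha)=\sup_{\boldsymbol\omega}\langle\boldsymbol\omega,\boldsymbol\theta\rangle-\alpha F(\boldsymbol\omega)$ and $F\ge0$. We may therefore ascend in the prices as well as in $\boldsymbol\tau$.

On trial $t$ we sort the labels by decreasing score $\rho_r=\langle g(\boldsymbol\theta_r/\alpha_r),\mathbf x^t\rangle$, breaking ties arbitrarily. After seeing $Y^t$ we form the *balanced cut*. Lay intervals of lengths $\alpha_r$ end to end in the predicted order. Let $z_r$ be the fraction of the interval of $r$ that lies in the first $\alpha(Y^t)$ units. The update is
$$\tau^t_r=\frac\gamma2\,\alpha_r\big(\mathbf 1[r\in Y^t]-z_r\big).\tag{6}$$
It satisfies Eq. (4). We *charge* the labels that lie entirely on the wrong side of the cut:
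$$S^t=\{r\in Y^t:z_r=0\}\cup\{s\notin Y^t:z_s=1\}.$$
If $s$ precedes $r$, then $z_s=1$ or $z_r=0$. Hence $S^t$ is a *cover*, meaning that it meets every pair inverted on trial $t$. If $N_r$ is the number of times that $r$ is charged, it follows that $M_U\le\sum_{r\in U}N_r$ for all $U$.

**Lemma 1** *Let $\alpha^t$ be the prices on trial $t$ and $\alpha^{m+1}$ the final prices. For every competitor,*
$$\sum_t\alpha^t(S^t)\le8\sum_r\alpha_r^{m+1}c_r .$$

**Proof** Every label with $\tau^t_r<0$ precedes every label with $\tau_r^t>0$. As the $\tau^t_r$ sum to zero, $\sum_r\tau^t_r\rho_r\le0$. By Eq. (1), the update increases $\mathcal D$ by at least
$$\sum_r\Big(\frac\gamma2|\tau_r^t|-\tau^t_r\rho_r-\frac{(\tau^t_r)^2}{2\alpha^t_r}\Big)\ge\frac\gamma4\sum_r|\tau^t_r|\ge\frac{\gamma^2}8\,\alpha^t(S^t).$$
Sum over $t$ and apply Eq. (5). ■

## 3 Derived Online Algorithms

We present three algorithms. The first two are instances of Eq. (6), and take $O(kn+k\log k)$ operations per trial for the squared norm and the entropy. The third merges copies of the first.

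**UNIT: constant prices.** Take $\alpha_r=1$. The update promotes the relevant labels missing from the top $|Y^t|$ positions and demotes the labels that displaced them, much like the Perceptron for precision at the top [14]. Lemma 1 gives
$$M_{[k]}\le\sum_rN_r\le8\sum_rc_r.\tag{7}$$

**PRICED: rising prices.** Eq. (7) allows all the charges to fall on a few labels. To spread them, we make a label harder to move each time it is charged. Fix positive weights $d_1,\dots,d_k$ and let $p=\lceil\ln k\rceil$. Use the prices $\alpha_r=(N_r+p)^{p-1}/d_r^p$, where $N_r$ is the current number of charges.

**Theorem 1** *For every competitor and every label $r$, PRICED satisfies*
$$N_r\le e\lceil\ln k\rceil\; d_r\,\max_s\frac{1+22c_s}{d_s}.$$

**Proof** For $j\ge0$ we have $(j+p+1)^p-(j+p)^p\le ep\,(j+p)^{p-1}$. Let $u_r=(N_r+p)/d_r$ at the end of the run. Summing this inequality over the charges and applying Lemma 1 gives
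$$\sum_r\big(u_r^p-(p/d_r)^p\big)\le ep\sum_t\alpha^t(S^t)\le8ep\sum_ru_r^{p-1}\frac{c_r}{d_r}.$$
Since $p/d_r\le u_r$, we get $\sum_ru_r^p\le p\sum_ru_r^{p-1}v_r$, where $v_r=(1+22c_r)/d_r$. Hölder's inequality yields $\|u\|_\infty\le\|u\|_p\le p\|v\|_p\le ep\|v\|_\infty$. ■

For example, take the entropy, equal weights, and a sequence that is separable with margin $\gamma$. The bound of [18] is $O(k\log n/\gamma^2)$. PRICED misorders each set $U$ only $O(|U|\log k\log n/\gamma^2)$ times.

**SUBSETS: merging all subsets.** Theorem 1 still involves the costs of labels outside $U$. To remove them, we run a separate copy $\mathcal A_V$ of UNIT for every $V\subseteq[k]$ with $|V|\ge2$, giving it the feedback $Y^t\cap V$. We then merge the copies.

The obstacle is that different subsets can require incompatible orders, even when the distribution of $Y$ is known. List $2h$ labels as $r_1,s_1,\dots,r_h,s_h$. With probability $h^{-1/2}$ let $Y=\{s_1,\dots,s_h\}$. Otherwise let $Y$ be the prefix ending at a uniformly chosen $r_i$. The whole set can be ranked with error $h^{-1/2}$, and each pair $\{r_i,s_i\}$ with error at most $1/h$. Yet an order that puts some $r_i$ before $s_i$ has error $h^{-1/2}$ on that pair. Every other order has error at least $1-h^{-1/2}$ on the whole set. So every order is a factor $\Omega(\sqrt h)$ from optimal on some subset.

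The next lemma shows that such a failure is always paid for by unavoidable errors on random subsets. For a distribution $\mu$ of $Y$, let $\beta_\mu(V)$ be the minimum, over orders of $V$, of the probability that $Y\cap V$ is not a prefix. The empty set and $V$ count as prefixes.

**Lemma 2** *Number the labels of $U$ as $1,\dots,u$, where $u\ge2$, and let $p_i=\mu(i\in Y)$. Let $V_j$ contain each label of $U$ independently with probability $2^{-j}$. Then*
$$\mu\big(Y\cap U\text{ is not a prefix of }1,\dots,u\big)\le\sum_{i<u}[p_{i+1}-p_i]_++205\sum_{0\le j<\log_2u}2^j\,\mathbb E\,\beta_\mu(V_j).$$

Appendix A contains the proof. The factor $2^j$ will cancel, because the bound in Eq. (7) is additive over labels.

On trial $t$, SUBSETS chooses a distribution $\mu^t$ on subsets of $[k]$ and sorts the labels by decreasing marginal $p_r=\mu^t(r\in Y)$. To specify $\mu^t$, let $\psi^t_U(Y)$ indicate that the current output of $\mathcal A_U$ errs on $Y\cap U$. Define also
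$$\varphi_U^t(Y)=\max_{r\in Y\cap U,\ s\in U\setminus Y}\min\big\{1,\,[1-2^t(p_r-p_s)]_+\big\},$$
where an empty maximum is zero. This function is continuous in $\mu^t$, and it equals $1$ whenever our order errs on $U$. A bar denotes expectation under the distribution of the same trial. Consider the potential
$$W_t=\sum_{|U|\ge2}k^{-|U|}\Big(e^{\sum_{i\le t}(\varphi^i_U(Y^i)-2\bar\varphi^i_U)}+e^{\sum_{i\le t}(\bar\psi^i_U/2-\psi^i_U(Y^i))}\Big).$$
The algorithm searches for a rational $\mu^t$ such that $W_t<W_{t-1}+2^{-t-1}$ for every possible $Y^t$.

**Theorem 2** *SUBSETS is well defined and deterministic. For every sequence, every $U$ with $|U|\ge2$, and every competitor,*
$$M_U\le O(\log|U|)\sum_{r\in U}(c_r+\ln k),$$
*where the implied constant is absolute.*

**Proof** A random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Let $H(\mu,\nu)$ be the expectation of $W_t-W_{t-1}$ when we choose $\mu$ and $Y^t$ is drawn from $\nu$. Then $H$ is continuous in $\mu$, linear in $\nu$, and $H(\mu,\mu)\le0$. Fan's minimax inequality [12] states that such a function on a simplex has a point $\mu$ with $H(\mu,\nu)\le0$ for all $\nu$. By continuity, the search succeeds at a nearby rational point.

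Since $W_0<2(e-2)<3/2$, we have $W_m<2$. Each exponent belonging to $U$ is thus at most $|U|\ln(2k)$. The first exponent gives
$$M_U\le2\sum_t\bar\varphi^t_U+|U|\ln(2k).\tag{8}$$
The second exponent, with Eq. (7) applied to $\mathcal A_V$, gives
$$\sum_t\beta_{\mu^t}(V)\le\sum_t\bar\psi_V^t\le\sum_{r\in V}\big(16c_r+2\ln(2k)\big).\tag{9}$$
The outer inequality also holds when $|V|\le1$, since then $\beta_{\mu^t}(V)=0$.

It remains to relate $\bar\varphi^t_U$ to $\beta_{\mu^t}$. Let $\sigma$ be our order restricted to $U$. Cut it into blocks wherever consecutive marginals differ by at least $2^{-t}$, and let $\sigma'$ reverse every block. Suppose that $\varphi_U^t(Y)>0$ and $Y\cap U$ is a prefix of $\sigma$. This prefix ends strictly inside a block, so it is not a prefix of $\sigma'$. Hence $\bar\varphi_U^t$ is at most the sum of the error probabilities of $\sigma$ and $\sigma'$.

The first sum in Lemma 2 is zero for $\sigma$ and at most $|U|2^{-t}$ for $\sigma'$. Therefore
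$$\bar\varphi^t_U\le|U|2^{-t}+410\sum_{0\le j<\log_2|U|}2^j\,\mathbb E\,\beta_{\mu^t}(V_j).$$
Sum over $t$, apply Eq. (9) to each $V_j$, and use $\Pr(r\in V_j)=2^{-j}$. Substituting in Eq. (8) gives
$$M_U\le|U|\big(2+\ln(2k)\big)+820\lceil\log_2|U|\rceil\sum_{r\in U}\big(16c_r+2\ln(2k)\big).\qquad■$$

The proof uses nothing about the copies $\mathcal A_V$ except that their mistake bounds are additive over labels. It therefore applies to any family of deterministic rankers with such bounds, linear or not.

## 4 Optimality for Every Inversion Loss

An *inversion loss* is a function $\Phi$ on nonnegative arrays $(I_{t,\{r,s\}})$ that is convex, positively homogeneous, and nondecreasing in each entry. Every monotone norm qualifies. Examples include:

- the number of mistakes $M_U$ on any subset;
- the number of inverted pairs, with any nonnegative costs on pairs and trials;
- the largest number of inversions suffered by one pair or by one label;
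- the spectral norm of the symmetric confusion matrix $\sum_tI_t$.

Measures such as average precision and NDCG are not of this form, and we make no optimality claim for them.

In this section $F$ is either the squared norm, or the entropy with $\gamma\le1/2$. Given *budgets* $B_1,\dots,B_k\ge4$, call a sequence *feasible* if some competitor has $c_r\le B_r$ for all $r$. Define
$$\mathcal V(\Phi,B)=\inf_{\text{algorithms}}\ \sup_{\text{feasible sequences}}\mathbb E\,\Phi(I).$$
The infimum is over all randomized algorithms, which may depend on $\Phi$, $B$ and $m$. The supremum is over sequences of length $m$ and, as usual for margin bounds, of any dimension $n$.

**Theorem 3** *The following hold for every inversion loss $\Phi$ and every feasible sequence.*

*(a) SUBSETS, which knows neither $\Phi$ nor $B$, satisfies $\Phi(I)\le O(\log^3k)\,\mathcal V(\Phi,B)$.*

*(b) PRICED, with $d$ proportional to $B$, satisfies $\Phi(I)\le O(\log k)\,\mathcal V(\Phi,B)$.*

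*(c) If feasibility is instead defined by one total budget, $\sum_rc_r\le B$ with $B\ge4$, then UNIT satisfies $\Phi(I)\le256\,\mathcal V(\Phi,B)$.*

We first show that if a pattern of inversions has economical covers, then an adversary can force a proportional share of that same pattern on any algorithm.

**Lemma 3** *Suppose that $I$ has covers $S^1,\dots,S^m$ in which each label $r$ appears $N_r\le KB_r$ times, where $K\ge1$. Then $\Phi(I)\le32K\,\mathcal V(\Phi,B)$.*

**Proof** For each $r$, choose uniformly $\min\{N_r,\lfloor B_r/4\rfloor\}$ of the trials with $r\in S^t$, and call $r$ *active* on them. Each such trial is chosen with probability at least $1/(8K)$. On trial $t$, give all inactive labels a common uniform sign $y^t_r=\epsilon_t$. Give the active labels independent uniform signs.

We check that the resulting sequence is feasible. For the squared norm, take $\mathbf x^t=\mathbf e_t$ and $\boldsymbol\omega_r=\gamma\sum_{t\text{ active}}y_r^t\mathbf e_t$, and put $b=0$. For the entropy, index the coordinates by $j\in\{0,1\}^m$, take $x^t_j=j_t$, and put $b=1/2$. In this case let $\boldsymbol\omega_r$ be the product distribution whose $t$th bit has mean $1/2+\gamma y_r^t$ if $r$ is active on trial $t$, and mean $1/2$ otherwise.

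In both cases an active label scores $b+\gamma y^t_r$ and an inactive one scores $b$. The thresholds $b_t=b-\gamma\epsilon_t/2$ make every $\xi^t_r$ zero. Each active trial adds at most $4\gamma^2$ to $F(\boldsymbol\omega_r)$, so $c_r\le B_r$.

Let $I'$ be the inversions of an arbitrary algorithm on this sequence. A pair that contains an active label receives two independent uniform signs, so it is inverted with probability $1/4$. Since each $S^t$ is a cover, $\mathbb EI'\ge I/(32K)$ entrywise. Monotonicity and Jensen's inequality give $\Phi(I)/(32K)\le\Phi(\mathbb EI')\le\mathbb E\Phi(I')$. ■

Economical covers give bounds for all subsets. The converse also holds, up to a logarithm, as we prove in Appendix B.

**Lemma 4** *Suppose that a run satisfies $M_U\le\sum_{r\in U}d_r$ for all $U$, where $d_r>0$. Then it has covers with $N_r\le56(4+\log_2k)\,d_r$ for all $r$.*

**Proof of Theorem 3** For (a), Theorem 2 and Lemma 4 give covers with $N_r=O(\log^2k)(B_r+\ln k)$. Apply Lemma 3.

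For (b), Theorem 1 gives $N_r\le63\lceil\ln k\rceil B_r$. Apply Lemma 3 again.

For (c), Eq. (7) gives $N\le8B$ charges in total. Repeat the proof of Lemma 3, activating a uniformly chosen set of $\min\{N,\lfloor B/4\rfloor\}$ charges. The total cost is at most $B$, and each charge is active with probability at least $1/64$. ■

**Comparison with the updates of [18].** None of the three updates in that paper has the property in part (b). Take the squared norm, the constant scalar instance $1$, and all budgets equal to $4$. Break ties in favor of the larger index.

Updates I and II move at most two labels per trial. Let $k$ be even and present $Y=\{1,\dots,k/2\}$ repeatedly. During the first $k/8$ trials, at least $k/4$ labels on each side have not moved. This produces $\Omega(k^3)$ inversions, while Eq. (7) bounds the minimax number by $32k^2$.

Update III, with parameter $C\ge\gamma$, fails on a different loss. Present $\{1\},\{3\},\{1\},\{4\},\dots,\{k\},\{1\}$. After feedback $\{s\}$, its projection leaves weight $\gamma-\gamma/k$ on $s$ and $-\gamma/k$ on every other label. Thus $M_{\{1,2\}}=k-1$. The sequence is feasible: take $\omega_1=\gamma$ and all other weights zero, with threshold $\gamma/2$ when $Y^t=\{1\}$ and $3\gamma/2$ otherwise. Running UNIT on $\{1,2\}$ shows that the minimax value of $M_{\{1,2\}}$ is at most $64$.

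## 5 Efficient Implementations and Their Limits

PRICED is fast but needs the relative budgets. SUBSETS needs no budgets but maintains exponentially many rankers. We now ask how well Eq. (3) can be met in polynomial time.

**An efficient merger of pairs.** Run only the copies $\mathcal A_{\{r,s\}}$, and give each pair a weight, initially $1$. On every trial proceed as follows.

1. Direct each pair away from the label that its copy ranks first. Use the weight of the pair as the capacity of this arc.
2. While the arcs of positive capacity contain a directed cycle, subtract its smallest capacity from all of its arcs.
3. Output a topological order of the remaining arcs.
4. After the feedback, multiply the weight of a pair by $5/4$ if our order inverted it. Multiply it by $1/2$ if its copy erred. Both factors may apply.

The factor two in the following proof is a weighted counterpart of the one in [6].

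**Theorem 4** *This polynomial-time algorithm satisfies $M_{\{r,s\}}\le25(c_r+c_s)+9\ln k$ for every pair and every competitor. Hence it satisfies Eq. (3) with $A=25|U|$.*

**Proof** The copies that err correspond to the arcs entering $Y^t$. Let $Q$ be their total weight. Any other pair that we invert has an arc that leaves $Y^t$ and that our order reverses. The whole capacity of such an arc was removed in step 2. The removed amounts form a circulation, whose flow out of $Y^t$ equals its flow into $Y^t$ and so is at most $Q$. Our inverted pairs therefore weigh at most $2Q$.

The total weight changes by at most $2Q/4-Q/2=0$. If $\mathcal A_{\{r,s\}}$ makes $M'$ mistakes, it follows that $(5/4)^{M_{\{r,s\}}}2^{-M'}\le k^2$. Eq. (7) gives $M'\le8(c_r+c_s)$, which proves the first claim. Summing over the pairs in $U$ proves the second. ■

**A matching computational barrier.** The *planted clique hypothesis* concerns each fixed $0<a<1/2$. It states that no randomized polynomial-time test distinguishes $G(h,1/2)$ from the same graph with a random planted clique of size $\lceil h^a\rceil$, with advantage bounded away from zero for all large $h$. It was used for a different online problem in [3].

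**Theorem 5** *Assume the planted clique hypothesis, fix $0<a<1/2$, and let $F$ be the squared norm. For every randomized polynomial-time algorithm and infinitely many $k$, there are a sequence of $\binom k2$ examples in $\mathbb R^{2k}$ with $|Y^t|=1$, a set $U$ of size $\Theta(k^a)$, and a competitor with $c_r\le16$ on $U$, such that*
$$\mathbb EM_U\ge\frac1{10}\binom{|U|}2 .$$

The proof is in Appendix C. On these sequences SUBSETS has $M_U=O(|U|\log^2k)$, so the obstacle is purely computational.

Now take $\Phi=M_U$, with budgets $16$ on $U$ and sufficiently large budgets elsewhere. Running UNIT on $U$ shows that $\mathcal V(\Phi,B)\le128|U|$. Under the hypothesis, then, no polynomial-time algorithm achieves Theorem 3(a) even with a factor $k^{1/2-\epsilon}$. Some knowledge of the budgets, as in Theorem 3(b), is necessary for efficiency.

We do not know whether the logarithmic factors in Theorems 2 and 3 are necessary, nor the best polynomial-time bound for sets larger than $\sqrt k$.

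## References

[1] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

[2] Y. Amit, S. Shalev-Shwartz, and Y. Singer. Online classification for complex problems using simultaneous projections. In *NIPS*, 2006.

[3] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

[4] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *FOCS*, 1995.

[5] N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures and Algorithms*, 13, 1998.

[6] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

[7] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. In *ALT*, 2009.

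[8] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7, 2006.

[9] K. Crammer and Y. Singer. A family of additive online algorithms for category ranking. *Journal of Machine Learning Research*, 3, 2003.

[10] K. Crammer and Y. Singer. Loss bounds for online category ranking. In *COLT*, 2005.

[11] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML*, 2012.

[12] K. Fan. A minimax inequality and applications. In *Inequalities III*. Academic Press, 1972.

[13] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[14] P. Kar, H. Narasimhan, and P. Jain. Surrogate functions for maximizing precision at the top. In *ICML*, 2015.

[15] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

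[16] L. Ralaivola. Confusion-based online learning and a passive-aggressive scheme. In *NIPS*, 2012.

[17] V. Raman, U. Subedi, and A. Tewari. Online learning with set-valued feedback. In *COLT*, 2024.

[18] S. Shalev-Shwartz and Y. Singer. A unified algorithmic approach for efficient online label ranking. In *AISTATS*, 2007.

[19] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

## A Proof of Lemma 2

We regard $\mu$ as a distribution on subsets of $U$, and write $\beta$ for $\beta_\mu$. A set $Y$ has an *ascent* at $i$ if $i\notin Y$ and $i+1\in Y$. It has a *descent* at $i$ if $i\in Y$ and $i+1\notin Y$. Let $a(Y)$ and $d(Y)$ count its ascents and descents. Then $d(Y)\le a(Y)+1$, and $Y$ fails to be a prefix exactly when $a(Y)\ge1$. Two sets *cross* if neither contains the other. Crossing sets cannot both be prefixes of one order.

**Matching ascents to descents.** The probability of an ascent at $i$ exceeds that of a descent at $i$ by $p_{i+1}-p_i$. We can therefore choose a measure $\nu_i$ on pairs $(Y,Z)$ with the following properties. On its support, $Y$ has an ascent at $i$ and $Z$ has a descent at $i$. Both of its marginals are at most $\mu$. At most $[p_{i+1}-p_i]_+$ of the ascent mass is left unmatched.

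Give the triple $(i,Y,Z)$ the weight $\nu_i(Y,Z)/a(Y)$. The total weight is at least
$$\mu\big(a(Y)\ge1\big)-\sum_{i<u}[p_{i+1}-p_i]_+ .\tag{10}$$
The triples with a given $Y$ weigh at most $\mu(Y)$. Those with a given $i$ and $Z$ weigh at most $\mu(Z)$. In each triple, $i\in Z\setminus Y$ and $i+1\in Y\setminus Z$, so $Y$ and $Z$ cross.

For each $V\subseteq U$, fix an order that attains $\beta(V)$. Call $Y$ *bad for $V$* if $Y\cap V$ is not a prefix of this order. The bad sets have mass $\beta(V)$. We now bound the total weight from above, class by class.

**Triples with $d(Z)\le8a(Y)$.** One of $Y$ and $Z$ is bad for $U$. Here $1/a(Y)\le8/d(Z)$, so the triples of this class with a given $Z$ weigh at most $8\mu(Z)$. The class therefore weighs at most $9\beta(U)=9\beta(V_0)$.

**Triples with $d(Z)>8a(Y)$ and $2^j\le d(Z)<2^{j+1}$.** The descents of $Z$ occupy disjoint pairs of adjacent labels, so $3\le j<\log_2u$. Let $E$ be the union of these pairs. Then $|E|<2^{j+2}$.

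We have $d(Y)\le2a(Y)<d(Z)/4$. Thus $Y$ differs from $Z$ on at least three quarters of these pairs. The larger of $Y\setminus Z$ and $Z\setminus Y$, call it $L$, has size at least $\frac38\,2^j$. The other difference contains a label $v\in\{i,i+1\}$.

Say that $V$ *catches* the triple if
$$v\in V,\qquad V\cap L\ne\emptyset,\qquad |V\cap(E\setminus\{v\})|\le39 .$$
For $V=V_j$, the first event is independent of the other two. The second fails with probability at most $e^{-3/8}$. By Markov's inequality, the third fails with probability at most $4/40$. The triple is therefore caught with probability at least
$$2^{-j}\big(1-e^{-3/8}-\tfrac1{10}\big)\ge2^{-j}/5 .$$

Now fix $V$. In a caught triple, $Y\cap V$ and $Z\cap V$ cross, so $Y$ or $Z$ is bad for $V$. The triples with a bad $Y$ weigh at most $\beta(V)$. If any triple with a given $Z$ is caught, then $|V\cap E|\le40$. Every caught triple uses a descent that meets $V$, so at most $40$ values of $i$ occur in caught triples with this $Z$. The caught triples with a bad $Z$ thus weigh at most $40\beta(V)$.

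Taking expectations, the class weighs at most $5\cdot41\cdot2^j\,\mathbb E\beta(V_j)$. Adding the classes and comparing with Eq. (10) completes the proof. ■

## B Proof of Lemma 4

Fix any positive prices $\alpha$. For each trial of the given run, form the balanced cut and the cover $S^t$ as in Sec. 2. These depend only on the order, the feedback and the prices. Put
$$P^t=\{s\notin Y^t:z_s>0\},\qquad Q^t=\{r\in Y^t:z_r<1\},$$
$$w_t=\sum_{s\in P^t}\alpha_sz_s=\sum_{r\in Q^t}\alpha_r(1-z_r).$$
Every pair in $P^t\times Q^t$ is inverted. Moreover $\alpha(P^t)\ge w_t$, $\alpha(Q^t)\ge w_t$, and $\alpha(S^t)\le2w_t$.

For $w\in\{2^j:j\in\mathbb Z\}$, draw a set $U_w$ by including the labels independently. Label $r$ is included with probability $\min\{1,\alpha_r/w\}$ if $\alpha_r\ge w/(2k)$, and is excluded otherwise. The labels excluded by this rule have total price at most $w/2$.

If $w\le w_t<2w$, then $U_w$ meets each of the disjoint sets $P^t$ and $Q^t$ with probability at least $1-e^{-1/2}$. Trial $t$ is then a mistake on $U_w$ with probability at least $(1-e^{-1/2})^2>1/7$. So there are at most $7\,\mathbb EM_{U_w}$ such trials, and each has $\alpha(S^t)\le4w$. By the hypothesis of the lemma,
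$$\sum_t\alpha(S^t)\le28\sum_rd_r\sum_{w\le2k\alpha_r}\min\{w,\alpha_r\}\le28(4+\log_2k)\sum_r\alpha_rd_r .$$

Write $K=28(4+\log_2k)$. We have shown that for every positive $\alpha$, some sequence of covers has $\sum_r\alpha_r(N_r-Kd_r)\le0$. There are finitely many sequences of covers, so the same holds for every nonnegative $\alpha$. By the minimax theorem, some distribution over sequences of covers has $\mathbb EN_r\le Kd_r$ for all $r$.

On each trial, keep the labels that belong to the random cover with probability at least $1/2$. Every inverted pair contains such a label. Label $r$ is kept at most $2Kd_r$ times. ■

## C Proof of Theorem 5

**From a graph to a sequence.** Let $H$ be a graph on $[k]$, and let $\zeta\in\{0,1\}^k$ be uniform. For $r<s$, the *natural winner* of the pair is $s$ if $\zeta_s>\zeta_r$, and $r$ otherwise. Let the vectors $\mathbf e_r,\mathbf f_r$ form an orthonormal basis of $\mathbb R^{2k}$. Go through the pairs $r<s$ in lexicographic order and present
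$$\mathbf x=(2\mathbf e_r+\mathbf e_s+2\mathbf f_r+2\mathbf f_s)/4,$$
which has norm less than one. The only relevant label is the natural winner if $\{r,s\}$ is an edge of $H$, and the other member of the pair if it is not.

Let $U$ be a clique of $H$, and take $\boldsymbol\omega_r=4\gamma(\mathbf e_r+\zeta_r\mathbf f_r)$. On the trial of $r<s$, these two labels score $\gamma(2+2\zeta_r)$ and $\gamma(1+2\zeta_s)$, and all others score zero. If the relevant label is in $U$, it beats every other label of $U$ by at least $\gamma$, and we put the threshold $\gamma/2$ below its score. Otherwise we put the threshold at $5\gamma$. Thus $\xi_r^t=0$ and $c_r\le16$ for all $r\in U$.

Let $k=8h$ and $u=\lceil h^a\rceil+2$. Suppose that, for all large $h$, a polynomial-time algorithm has $\mathbb EM_U<\frac1{10}\binom u2$ on every such sequence and every clique $U$ of size $u$. We construct a test for the planted clique problem [5] on $h$ vertices.

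**The test.** We use the standard device of placing the input inside a common neighborhood. Draw $T\sim\mathrm{Bin}(k-2,1/4)$ and reject if $T<h$, which has probability $o(1)$. Otherwise build $H$ as follows.

1. Extend the vertex set of the input graph to a set of $T$ vertices.
2. Add vertices $v$ and $w$, adjacent to each other and to these $T$ vertices.
3. Add $k-2-T$ more vertices. Give each a uniform adjacency pattern to $v,w$ among the three patterns other than "adjacent to both".
4. Decide all remaining pairs by fair coins, and relabel the vertices uniformly.

Run the algorithm on the sequence of $H$. Accept if, on the trial of $\{v,w\}$, it ranks the natural winner above the other member of the pair.

**Without a planted clique.** Up to $o(1)$ in total variation, $H$ is $G(k,1/2)$ with an independent uniform pair $\{v,w\}$ forced to be an edge. Given this pair, the feedback on all earlier trials consists of fair coins that are independent of $\zeta$. The predicted order of $v$ and $w$ is then independent of $\zeta$. The smaller label is the natural winner with probability $3/4$, so the test accepts with probability at most $3/4+o(1)$.

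**With a planted clique.** Compare the construction with the following experiment. Plant a uniform clique $U$ of size $u$ in $G(k,1/2)$, and choose $\{v,w\}$ uniformly inside $U$. The common neighborhood of $v$ and $w$ has size $u-2+\mathrm{Bin}(k-u,1/4)$. Given that this size equals $T\ge h$, the triple $(H,U,\{v,w\})$ has exactly the law produced by our construction, where $U$ consists of the input clique together with $v$ and $w$.

In the construction, $T$ is the sum of independent $\mathrm{Bin}(u-2,1/4)$ and $\mathrm{Bin}(k-u,1/4)$ variables. The second is unimodal with largest atom $O(k^{-1/2})$, so shifting it by at most $u$ changes its law by $O(u/\sqrt k)=o(1)$. The construction and the experiment are therefore $o(1)$ apart in total variation.

In the experiment, $\{v,w\}$ is uniform among the pairs of $U$ even after conditioning on the whole run. A rejection means that its trial is a mistake on $U$. This has probability at most $\mathbb EM_U/\binom u2<1/10$.

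The test thus has advantage at least $9/10-3/4-o(1)$, contradicting the hypothesis. ■
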